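# Simultaneous confidence corridors for varying coefficient regression with more baseline covariates than subjects

Claude

*Autonomous unpublished manuscript*

**Abstract** We study varying coefficient regression for functional data when the number $d$ of time-independent covariates is proportional to the number $n$ of subjects, without sparsity. The covariates are sub-Gaussian, have concentrated quadratic forms and are independent of the random visit times. Their second moment matrix is unknown, with eigenvalues in a known interval. For Hölder coefficient functions and sub-Gaussian random effects and errors, we determine the minimax width of simultaneous confidence corridors up to a factor $n^{o(1)}$, for every finite limit of $d/n$ and from sparse to dense sampling. When the data are sparse and the vector of coefficient functions is as smooth in Euclidean norm as its components, there is an explicit threshold $\gamma^*>1$. If $\lim d/n<\gamma^*$, all $d$ functions can be covered at once with the order of width available to an oracle who knows all but one of them. If $\lim d/n>\gamma^*$, every uniformly valid corridor loses a power of $n$, even for one function. For sparse data and a Lipschitz coefficient vector, we also give a corridor with asymptotically exact level.

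**Keywords** Confidence corridor · Dense nuisance · Functional data · Harmonic measure · Minimax rate · Varying coefficient

**Mathematics Subject Classification** 62G08 · 62G15 · 62C20 · 60B20

## 1 Introduction

A cohort study usually records many characteristics of each subject at entry, and then measures a response at a few irregular times. The varying coefficient model of Hoover et al. (1998) describes how the effects of these characteristics evolve. We use the version of Gu et al. (2014),

$$Y_{ij}=\sum_{l=1}^d\eta_{il}(T_{ij})X_{il}+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}$$

Here $\mathbf X_i=(X_{il})_{l=1}^d$ holds the baseline covariates, and the random curve $\boldsymbol\eta_i=(\eta_{il})_{l=1}^d$ has mean $\mathbf m=(m_l)_{l=1}^d$. Questions about the shape of $m_l$ call for a simultaneous confidence corridor (SCC).

For fixed $d$, Gu et al. (2014) obtained asymptotically exact SCCs, extending Ma et al. (2012). Their estimator inverts a $d\times d$ matrix between each pair of adjacent knots. It therefore requires $d$ to be at most the number of subjects seen there, which is $o(n^{2/3})$ under their conditions. In their CD4 example, they reduced the number of knots to avoid singularity already at $d=4$. Yet their Lemma 3 shows that all these matrices estimate the same $\mathbf H=\mathsf E\mathbf X_1\mathbf X_1^{\mathsf T}$, because the covariates are independent of the visit times. We ask how many baseline covariates can be adjusted for before an SCC must become wider.

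Existing high-dimensional theory for such models relies on sparsity once $d>n$; see Klopp and Pensky (2015) for estimation and Law and Ritov (2021) for confidence bands. The latter authors also use the fact that time-independent covariates give one linear model for each basis function, as we do. For a single mean function, Cai and Yuan (2011) found the transition from sparse to dense sampling, and Cai and Hu (2024) developed simultaneous inference across it.

Without sparsity or knowledge of $\mathbf H$, even ordinary linear regression is difficult when $d>n$ (Verzelen and Gassiat 2018; Chen et al. 2024). Kong and Valiant (2018) showed that polynomial approximation of $\mathbf H^{-1}$ still allows consistent estimation of the explained variance. The closest work to ours is Lu (2026). It treats one linear functional when $d/n\to\gamma$, and expresses the exponent of the optimal rate by elliptic integrals. That scalar problem corresponds to the time-constant case of (1). We claim no priority for it, or for the scalar exponent, which we denote by $\omega$. The scalar rate $n^{-\omega/2}$ is slower than $n^{-1/2}$ as soon as $\gamma>1$.

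We show that for coefficient functions the loss can begin strictly later. Suppose that the eigenvalues of $\mathbf H$ lie in $[1/\kappa,1]$ and that each subject has about $N$ visits. Suppose also that each $m_l$ has Hölder smoothness $s$, and that the vector $\mathbf m$ has Hölder smoothness $r\le s$ in Euclidean norm. Under the independence and moment conditions of Appendix A, the minimax half-width is, up to a factor $n^{o(1)}$,

$$n^{-\omega/2}+(nN)^{-s/\{2r+1+2(s-r)/\omega\}}. \tag{2}$$

This holds both for one function and for all $d$ functions jointly.

For sparse data with $r=s$, we obtain exactly the oracle order $(\log n/n)^{s/(2s+1)}$ whenever $\omega>2s/(2s+1)$. For example, take a Lipschitz coefficient vector and $\kappa=2$. The oracle order then persists up to about $3.7$ covariates per subject, and fails beyond that ratio.

The reason is that the adjustment for covariates can depend on the time resolution. Coarse components of $\mathbf m$ cause much confounding but are measured accurately, so they tolerate an unstable adjustment. Fine components are noisy but cause little confounding. To exploit this we need upper and lower bounds that track signal size and noise level separately. We prove both directly.

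Section 2 defines the estimators and states the theorems. Section 3 derives the optimal widths and discusses implementation. Section 4 decomposes the estimation error. Assumptions and proofs are in Appendix A.

## 2 Spline estimation and asymptotic properties

The model is the set of laws satisfying Assumptions (A1)–(A5) in Appendix A. In particular,

$$0\le r\le s,\qquad \kappa^{-1}\mathbf I\le\mathbf H\le\mathbf I,\qquad d/n\to\gamma<\infty,\qquad N\asymp n^b.$$

Sparse data correspond to $b=0$.

For $\gamma>1$, put $\zeta_0=\gamma^{-1/2}$ and $\rho=(1-1/\kappa)\zeta_0$. Let $u$ be the continuous function on the closed unit disc that equals $0$ on $[0,\rho]$, equals $1$ on the unit circle, and is harmonic elsewhere. Define

$$\omega=\omega(\gamma,\kappa)=u(\zeta_0)=\frac{\int_\rho^{\zeta_0}\{x(x-\rho)(1-\rho x)\}^{-1/2}\,dx}{\int_\rho^{1}\{x(x-\rho)(1-\rho x)\}^{-1/2}\,dx}. \tag{3}$$

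For $\gamma\le1$, put $\omega=1$.

**Remark 1** To check the last equality in (3), consider the primitive of the integrand on the upper half disc, started at $\rho$. Its real part is zero on the slit and constant on the half circle. Its imaginary part is constant on each remaining real segment. By reflection, its real part is a multiple of $u$.

Formula (3) shows that $\omega$ is continuous, tends to $1$ as $\gamma\downarrow1$, and tends to $0$ as $\gamma\to\infty$. After multiplication by $\sqrt\gamma$, the slit and the evaluation point are fixed while the disc grows. Thus $\omega$ is strictly decreasing in $\gamma>1$, by the maximum principle.

For $0<a\le1$, write

$$\varphi(a)=\frac{s}{2r+1+2(s-r)/a},\qquad \nu_n=\frac{\log n}{nN},\qquad w_n(a)=n^{-a/2}\log^4n+\nu_n^{\varphi(a)}.$$

Fix $a\in(0,\omega)$. If $\gamma\le1$, replace $\gamma$ in the construction by a number slightly above $1$ for which still $a<\omega$. The upper bounds use only $\limsup d/n\le\gamma$.

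Let $\mathbb X$ be the matrix with rows $\mathbf X_i^{\mathsf T}$, let $\mathbf S=\mathbb X^{\mathsf T}\mathbb X/n$, and let $\mathbf e_l$ be the $l$th unit vector. For a constant $\delta\in(0,1/2)$, put

$$\Lambda=\{z\in\mathbb C:|z|\le9\gamma,\ \operatorname{Im}z\ge\delta^2/8\}.$$

For $z\in\Lambda$, define

$$\mathbf Q(z)=(\mathbf S-z\mathbf I)^{-1},\qquad W_{il}(z)=\mathbf X_i^{\mathsf T}\mathbf Q(z)\mathbf e_l,\qquad g(z)=\frac1n\operatorname{tr}(\mathbb X\mathbb X^{\mathsf T}/n-z\mathbf I)^{-1}.$$

The $W_{il}(z)$ are ridge regression weights with a complex penalty.

Choose $J$ with $2^J\asymp\nu_n^{-\varphi(a)/s}$. At level $k$, divide $[0,1]$ into intervals $\chi$ of length $h=2^{-k}$. Let $p=\lceil s\rceil$, let $t_\chi$ be the left endpoint of $\chi$, and let $\mathbf B_\chi(t)$ have entries $\{(t-t_\chi)/h\}^{q}I_\chi(t)$, $0\le q<p$. Set

$$\hat{\mathbf V}_\chi=\frac1n\sum_{i=1}^n\frac1{N_ih}\sum_{j=1}^{N_i}\mathbf B_\chi(T_{ij})\mathbf B_\chi(T_{ij})^{\mathsf T},\qquad \mathbf U_{i\chi}=\frac1{N_ih}\sum_{j=1}^{N_i}\mathbf B_\chi(T_{ij})Y_{ij}.$$

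The piecewise polynomial fit to the responses $W_{il}(z)Y_{ij}$ is

$$\hat F_{k,l}(t,z)=\mathbf B_\chi(t)^{\mathsf T}\hat{\mathbf V}_\chi^{-1}\frac1n\sum_{i=1}^nW_{il}(z)\mathbf U_{i\chi},\qquad t\in\chi. \tag{4}$$

Only a $p\times p$ matrix is inverted locally; a generalized inverse is used if necessary. Put

$$\hat D_{k,l}=\hat F_{k,l}-\hat F_{k-1,l},\qquad \hat F_{-1,l}=0,\qquad \tau_k=n^{-1/2}\log^3n+(2^k\nu_n)^{1/2}.$$

For a constant $A$, consider the real signed measures $\mu$ on $[1/\kappa,1]$ such that

$$\|\mu\|_{\rm TV}\le A2^{-kr},\qquad \sup_{z\in\Lambda}\left|\hat D_{k,l}(t,z)-\int\frac{\lambda g(z)}{1+\lambda g(z)}\,d\mu(\lambda)\right|\le A\tau_k. \tag{5}$$

Their total masses $\mu([1/\kappa,1])$ form an interval $I_{k,l}(t)$, which we set to $\{0\}$ if it is empty. By weak-* compactness it is closed and its endpoints are measurable. Define

$$\hat m_l(t)=\sum_{k=0}^J\operatorname{midpoint}I_{k,l}(t),\qquad \hat w_l(t)=\frac12\sum_{k=0}^J|I_{k,l}(t)|+A2^{-Js}. \tag{6}$$

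**Theorem 1** *Under Assumptions (A1)–(A5), for every $a\in(0,\omega)$ there are constants $\delta,A,C$ such that, uniformly over the model,*

$$P\left\{|\hat m_l(t)-m_l(t)|\le\hat w_l(t)\le Cw_n(a)\ \text{ for all }l\le d,\ t\in[0,1]\right\}\to1.$$

Fix $\alpha\in(0,1/2)$. For $d'\in\{1,d\}$, let $\mathcal W_{n,d'}$ be the infimum of the numbers $w$ for which some estimator $\tilde{\mathbf m}$ satisfies

$$P\Big\{\max_{l\le d'}\sup_t|\tilde m_l(t)-m_l(t)|\le w\Big\}\ge1-\alpha$$

throughout the model. Lower bounds on $\mathcal W_{n,1}$ also restrict corridors of random width, through their centre lines.

**Theorem 2** *Under Assumptions (A1)–(A5), the following hold for large $n$, with constants $c>0$.*

*(i) $\mathcal W_{n,1}\ge c\{n^{-1/2}+\nu_n^{s/(2s+1)}\}$. This remains true if $\mathbf H$ and $m_2,\dots,m_d$ are known.*

*(ii) If $\gamma>1$, then for every $a\in(\omega,1)$,*

$$\mathcal W_{n,1}\ge c\,\{n^{-a/2}+(nN)^{-\varphi(a)}\}/\log n.$$

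The corridor in Theorem 1 is conservative. An exact level can be obtained by undersmoothing, that is, by including finer levels whose noise dominates all other errors. These levels need no adjustment for the other covariates.

Take $r=s=1$ and $b=0$, so that the splines are piecewise constant. Choose $J'$ with $N_{\rm s}+1=2^{J'}\asymp n^\vartheta$. Let $\hat G_{k,l}(t)$ be (4) with $X_{il}$ in place of $W_{il}(z)$. For $t$ in an interval $\chi$ of length $h=2^{-J'}$, put

$$\check m_l(t)=\hat m_l(t)+S_{ll}^{-1}\{\hat G_{J',l}(t)-\hat G_{J,l}(t)\},$$

$$\check\sigma_l^2(t)=(nS_{ll}\hat V_\chi)^{-2}\sum_{i=1}^n\Big[\frac1{N_ih}\sum_{j=1}^{N_i}I_\chi(T_{ij})\{X_{il}Y_{ij}-\hat G_{J',l}(t)\}\Big]^2.$$

With $a_n=\{2\log(N_{\rm s}+1)\}^{1/2}$, the critical value of Gu et al. (2014) is

$$Q_n(\alpha)=a_n-\frac{\log(2\pi a_n^2)}{2a_n}-\frac1{a_n}\log\Big\{-\frac12\log(1-\alpha)\Big\}.$$

**Theorem 3** *Assume (A1)–(A5) with $r=s=1$ and $b=0$. Let $\max(1/3,1-\omega)<\vartheta<1$, and construct $\hat m_l$ as in Theorem 1 with $a\in(1-\vartheta,\omega)$. Then, for any $l$ and any $\alpha\in(0,1)$, uniformly over the model,*

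$$P\Big\{\sup_{t\in[0,1]}\check\sigma_l^{-1}(t)|\check m_l(t)-m_l(t)|\le Q_n(\alpha)\Big\}\to1-\alpha.$$

## 3 Asymptotic confidence regions

### 3.1 Optimal widths of SCCs

Letting $a$ approach $\omega$ in Theorems 1 and 2 gives the next result. Note that $\varphi(a)=s/(2s+1)$ for every $a$ when $r=s$.

**Corollary 1** *Under Assumptions (A1)–(A5), both $\mathcal W_{n,1}$ and $\mathcal W_{n,d}$ equal $n^{-\varphi^*+o(1)}$, where*

$$\varphi^*=\min\{\omega/2,\ (1+b)\varphi(\omega)\}.$$

*(i) Suppose $r=s$ and $b<1/(2s)$. Let $\gamma^*>1$ be the solution of*

$$\omega(\gamma^*,\kappa)=\frac{2s(1+b)}{2s+1}.$$

*If $\gamma<\gamma^*$, both widths have exactly the oracle order $\nu_n^{s/(2s+1)}$. If $\gamma>\gamma^*$, both equal $n^{-\omega/2+o(1)}$, which is larger by a power of $n$.*

*(ii) If $r<s$ or $b\ge1/(2s)$, then $\varphi^*$ equals its value for fixed $d$ if and only if $\gamma\le1$.*

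For $\kappa=2$ and $b=0$, quadrature in (3) gives $\gamma^*\approx3.7$ when $s=1$ and $\gamma^*\approx1.8$ when $s=2$.

The corollary also shows how many visits are useful. For $r=s$, more visits improve the exponent only while

$$b<\omega(2s+1)/(2s)-1.$$

At $\omega=1$ this is the boundary $b=1/(2s)$ of Cai and Yuan (2011). Once $\omega\le2s/(2s+1)$, one visit per subject gives the same exponent as any polynomial number of visits.

In the setting of Theorem 3, $\check m_l\pm\check\sigma_lQ_n(\alpha)$ is an asymptotically exact SCC, with half-width of order $(n^{\vartheta-1}\log n)^{1/2}$. If $\vartheta<\max(1/3,1-\omega)$, Theorem 2 rules out every uniformly valid corridor of that width and of level above $1/2$. The lower limit on $\vartheta$ is therefore sharp.

### 3.2 Implementation

One singular value decomposition of $\mathbb X$ gives all the weights and the function $g$. The fits (4) are univariate spline regressions. Each endpoint of $I_{k,l}(t)$ solves a convex program over measures on an interval.

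The procedure needs the eigenvalue bounds for $\mathbf H$, and $A$ must be large enough for the constants in the assumptions. We do not study its finite-sample calibration. Nor do we determine the factor $n^{o(1)}$ outside the oracle regime of Corollary 1(i).

## 4 Decomposition

Let $f$ be the density of the visit times. Let $\Pi_k$ be the $L^2(f)$ projection onto the splines at level $k$, applied componentwise. Put $\Pi_{-1}=0$ and $\boldsymbol\Delta_k=\Pi_k\mathbf m-\Pi_{k-1}\mathbf m$.

The matrices $\mathbf V_\chi=\mathsf E\hat{\mathbf V}_\chi$ have eigenvalues bounded away from zero and infinity. Hence $\Pi_k$ is bounded in supremum norm on each $\chi$. Since it reproduces polynomials of degree below $p$, Taylor's formula gives

$$\sup_t\|\boldsymbol\Delta_k(t)\|\le C2^{-kr},\qquad \sup_t\Big|m_l(t)-\sum_{k=0}^J\Delta_{k,l}(t)\Big|\le C2^{-Js}. \tag{7}$$

Let $(\lambda_q,\mathbf v_q)_{q\le d}$ be orthonormal eigenpairs of $\mathbf H$. Let $\mu_{k,l,t}$ put mass $\{\boldsymbol\Delta_k(t)^{\mathsf T}\mathbf v_q\}(\mathbf v_q^{\mathsf T}\mathbf e_l)$ at $\lambda_q$, and write

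$$\boldsymbol\Phi(z)=g(z)\mathbf H\{\mathbf I+g(z)\mathbf H\}^{-1}.$$

Then

$$\|\mu_{k,l,t}\|_{\rm TV}\le\|\boldsymbol\Delta_k(t)\|,\qquad \int d\mu_{k,l,t}=\Delta_{k,l}(t),\qquad \int\frac{\lambda g}{1+\lambda g}\,d\mu_{k,l,t}=\boldsymbol\Delta_k(t)^{\mathsf T}\boldsymbol\Phi\,\mathbf e_l. \tag{8}$$

The first proposition shows that this measure satisfies (5).

**Proposition 1** *Under (A1)–(A5), there is a constant $C$ such that, with probability tending to one uniformly over the model,*

$$|\hat F_{k,l}(t,z)-\Pi_k\mathbf m(t)^{\mathsf T}\boldsymbol\Phi(z)\mathbf e_l|\le C\tau_k$$

*for all $k\le J$, $l\le d$, $t\in[0,1]$ and $z\in\Lambda$.*

The next two propositions bound the length of $I_{k,l}(t)$. Define

$$\Gamma_\delta=\{\zeta:|\zeta|=1+\delta,\ \operatorname{Im}\zeta\le-\delta\},\qquad F_\mu(\zeta)=\int\frac{\lambda\,d\mu(\lambda)}{\sqrt\gamma\,\zeta-1+\lambda}.$$

The integral in (5) equals $F_\mu(\hat\zeta(z))$, where $\hat\zeta(z)=\{1+1/g(z)\}/\sqrt\gamma$. The total mass of $\mu$ equals $F_\mu(\zeta_0)$.

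**Proposition 2** *Under (A2), (A4) and (A5), $\Gamma_\delta\subset\hat\zeta(\Lambda)$ with probability tending to one, uniformly over the model.*

**Proposition 3** *For $\gamma>1$ and $0<a<\omega$, there are $\delta\in(0,1/2)$ and $C$ with the following property. If $\mu$ is a real signed measure on $[1/\kappa,1]$ with $\|\mu\|_{\rm TV}\le E$ and $\sup_{\Gamma_\delta}|F_\mu|\le\tau$, then*

$$|F_\mu(\zeta_0)|\le CE^{1-a}\tau^a.$$

The lower bound uses a prior under which the coefficient vector is exactly Gaussian given the design. This reduces the comparison of two high-dimensional mixtures to a comparison of two Gaussian means.

**Proposition 4** *Let $d/n\to\gamma>1$ and $\omega<a<1$. Let $\epsilon=\epsilon_n\in(0,1]$ satisfy $\log(1/\epsilon)=O(\log n)$. There are a constant $c>0$ and, for large $n$, priors on $(\mathbf H,\boldsymbol\beta)$ with the following properties, when the rows of $\mathbb X$ are conditionally independent $N(\mathbf 0,\mathbf H)$ vectors.*

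*(i) $\beta_1=c\epsilon^a/\log n$, and the conditional law of $\boldsymbol\beta$ given $\mathbb X$ is Gaussian.*

*(ii) With probability tending to one,*

$$\kappa^{-1}\mathbf I\le\mathbf H\le\mathbf I,\qquad \|\boldsymbol\beta\|\le2,\qquad \max_{l\ge2}|\beta_l|\le n^{-1/2}\log n.$$

*(iii) With probability tending to one,*

$$\|\mathbb X\,\mathsf E(\boldsymbol\beta\mid\mathbb X)\|\le2\sqrt n\,\epsilon/\log n,\qquad \min_i\|\mathbf X_i\|^2\ge cd.$$

## Appendix A

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $c,C>0$ may change between occurrences, but do not depend on $n$ or on the law in the model.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly over the model and all indices. Polynomially many such events may be intersected.

### A.1 Technical assumptions

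For a scalar or vector function $\psi$ on $[0,1]$ and $v>0$, put $q=\lceil v\rceil-1$ and

$$\|\psi\|_{C^v}=\max_{i\le q}\sup_t\|\psi^{(i)}(t)\|+\sup_{t\ne t'}\frac{\|\psi^{(q)}(t)-\psi^{(q)}(t')\|}{|t-t'|^{v-q}}.$$

Let $\|\psi\|_{C^0}=\sup_t\|\psi(t)\|$. Fix $s>0$, $r\in[0,s]$, $\kappa>1$, $L>0$ and $M\ge2$.

- **(A1)** $\max_l\|m_l\|_{C^s}\le L$ and $\|\mathbf m\|_{C^r}\le L$.
- **(A2)** Subjects are independent and identically distributed. Within a subject, $\mathbf X_i$, $N_i$, $\boldsymbol\eta_i$, $T_{i1},T_{i2},\dots$ and $\varepsilon_{i1},\varepsilon_{i2},\dots$ are independent. The $T_{ij}$ have a density $f$ on $[0,1]$ with $1/M\le f\le M$. For an integer $N\ge1$, we have $N_i\ge N$ and $\mathsf EN_i\le MN$.
- **(A3)** The process $\boldsymbol\eta_i$ is jointly measurable with mean $\mathbf m$. Also $\mathsf E\varepsilon_{ij}=0$, $\mathsf E\varepsilon_{ij}^2=1$ and $1/M\le\sigma\le M$. For all $q\ge2$ and $t$, the $L^q$ norms of $\|\boldsymbol\eta_i(t)\|$ and $\varepsilon_{ij}$ are at most $M\sqrt q$.
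- **(A4)** $\kappa^{-1}\mathbf I\le\mathbf H\le\mathbf I$. For all $q\ge2$, real vectors $\mathbf v$ and real symmetric matrices $\mathbf A$,
$$\|\mathbf v^{\mathsf T}\mathbf X_i\|_q\le M\sqrt q\,\|\mathbf v\|,\qquad \operatorname{Var}(\mathbf X_i^{\mathsf T}\mathbf A\mathbf X_i)\le Md\|\mathbf A\|^2.$$
- **(A5)** The given sequences $d=d_n$ and $N=N_n$ satisfy $d/n\to\gamma\in[0,\infty)$ and $N\asymp n^b$, with $b\ge0$.

For $r=0$, Assumption (A1) asks only for individually smooth functions and a bounded total signal. The case $r=s$ holds, for instance, if $\sum_l\|m_l\|_{C^s}^2$ is bounded. The random curves need not be smooth, Gaussian or independent across $l$.

The upper bound on $\mathbf H$ is a choice of scale. The moment conditions in (A4) hold for bounded linear images of vectors with independent centred sub-Gaussian entries, and an intercept may be included.

### A.2 Preliminaries

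Suppose $F$ is a function of $\mathbf X_1,\dots,\mathbf X_n$, and each $F_i$ is a function of these variables other than $\mathbf X_i$. The $i$th Doob martingale difference of $F$ has $L^q$ norm at most $2\|F-F_i\|_q$. Burkholder's (1973) inequality gives

$$\|F-\mathsf EF\|_q\le Cq\sqrt n\max_i\|F-F_i\|_q,\qquad q\ge2. \tag{9}$$

Let $\mathbf S_i=\mathbf S-\mathbf X_i\mathbf X_i^{\mathsf T}/n$, $\mathbf Q_i=(\mathbf S_i-z\mathbf I)^{-1}$ and $\varsigma_i=(1+\mathbf X_i^{\mathsf T}\mathbf Q_i\mathbf X_i/n)^{-1}$. Then

$$\mathbf X_i^{\mathsf T}\mathbf Q=\varsigma_i\mathbf X_i^{\mathsf T}\mathbf Q_i,\qquad \mathbf Q-\mathbf Q_i=-n^{-1}\varsigma_i\mathbf Q_i\mathbf X_i\mathbf X_i^{\mathsf T}\mathbf Q_i, \tag{10}$$

$$1+zg=n^{-1}\operatorname{tr}(\mathbf S\mathbf Q)=1-n^{-1}\sum_i\varsigma_i. \tag{11}$$

For $x\ge0$ we have $\operatorname{Im}\{z/(x-z)\}\ge0$. Hence, for $\lambda\ge0$, each of $z/\varsigma_i$, $z(1+\lambda g)$ and $z(1+\lambda\mathsf Eg)$ has imaginary part at least $\operatorname{Im}z$. It follows that, on $\Lambda$,

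$$|\varsigma_i|+|1+\lambda g|^{-1}+|1+\lambda\mathsf Eg|^{-1}\le C. \tag{12}$$

By (12) and the spectral theorem, $\mathbf Q$, $\mathbf S\mathbf Q$, $n^{-1/2}\mathbb X\mathbf Q$ and $\boldsymbol\Phi$ are bounded and Lipschitz on $\Lambda$, with nonrandom constants.

The next lemma uses the leave-one-out method of random matrix theory, as in Silverstein and Bai (1995).

**Lemma 1** *For nonrandom unit vectors $\mathbf v,\mathbf v'\in\mathbb R^d$, w.o.p.,*

$$\sup_{z\in\Lambda}|\mathbf v^{\mathsf T}(\mathbf S\mathbf Q-\boldsymbol\Phi)\mathbf v'|\le n^{-1/2}\log^3n.$$

*Proof* Fix $z$. By (10), (12) and (A4),

$$\|\mathbf v^{\mathsf T}(\mathbf Q-\mathbf Q_i)\mathbf v'\|_q\le Cq/n.$$

Also $\mathbf Q-\mathbf Q_i$ has rank at most one and bounded norm. Since $\mathbf S\mathbf Q=\mathbf I+z\mathbf Q$, (9) and (11) give

$$\|\mathbf v^{\mathsf T}(\mathbf S\mathbf Q-\mathsf E\mathbf S\mathbf Q)\mathbf v'\|_q+\|g-\bar g\|_q\le Cq^2n^{-1/2},\qquad \bar g=\mathsf Eg. \tag{13}$$

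The same rank-one argument gives $\operatorname{Var}\{n^{-1}\operatorname{tr}(\mathbf H\mathbf Q_1)\}\le C/n$. Applying (A4) conditionally to the real and imaginary parts of $\mathbf Q_1$, we obtain $\operatorname{Var}(1/\varsigma_1)\le C/n$. For an independent copy $\varsigma_1'$, (12) gives $|\varsigma_1-\varsigma_1'|\le C|1/\varsigma_1-1/\varsigma_1'|$. Thus $\operatorname{Var}\varsigma_1\le C/n$.

By (11), $\mathsf E\varsigma_1=-z\bar g$. Therefore

$$\mathsf E\,\mathbf v^{\mathsf T}\mathbf S\mathbf Q\mathbf v'=\mathsf E\{\varsigma_1(\mathbf v^{\mathsf T}\mathbf X_1)(\mathbf X_1^{\mathsf T}\mathbf Q_1\mathbf v')\}=-z\bar g\,\mathbf v^{\mathsf T}\mathbf H(\mathsf E\mathbf Q)\mathbf v'+O(n^{-1/2}),$$

uniformly in $\mathbf v,\mathbf v'$. Substituting $z\mathbf Q=\mathbf S\mathbf Q-\mathbf I$ yields

$$\|(\mathbf I+\bar g\mathbf H)\mathsf E(\mathbf S\mathbf Q)-\bar g\mathbf H\|\le Cn^{-1/2}.$$

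With (12) and (13), this proves $\|\mathbf v^{\mathsf T}(\mathbf S\mathbf Q-\boldsymbol\Phi)\mathbf v'\|_q\le Cq^2n^{-1/2}$. Apply Markov's inequality with $q=\log n$ on a grid of mesh $1/n$ in $\Lambda$, and use the Lipschitz bounds. □

**Lemma 2** *Let $\boldsymbol\Sigma\ge0$ be nonrandom with $\operatorname{tr}\boldsymbol\Sigma\le2M^2$, and put $\Xi_i=1+\mathbf X_i^{\mathsf T}\boldsymbol\Sigma\mathbf X_i$. For each $l$ and $z\in\Lambda$, w.o.p.,*

$$\max_i|W_{il}|\le\log n,\qquad n^{-1}\sum_i\Xi_i|W_{il}|^2\le C.$$

*Proof* By (10), (12) and (A4), $\|W_{il}\|_q\le C\sqrt q$. This proves the first claim. Diagonalizing $\boldsymbol\Sigma$ gives $\|\Xi_i\|_q\le Cq$, so w.o.p. every $\Xi_i$ equals $\bar\Xi_i=\min(\Xi_i,\log^2n)$.

Let $F=n^{-1}\sum_i\bar\Xi_i|W_{il}|^2$. The Cauchy–Schwarz inequality gives $\mathsf EF\le C$. Put

$$\mathbf R_i=\mathbf Q_i^*\Big(\frac1n\sum_{i'\ne i}\bar\Xi_{i'}\mathbf X_{i'}\mathbf X_{i'}^{\mathsf T}\Big)\mathbf Q_i,\qquad F_i=\mathbf e_l^{\mathsf T}\mathbf R_i\mathbf e_l.$$

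The matrix $\mathbf R_i$ is independent of $\mathbf X_i$, and $\|\mathbf R_i\|\le\|\mathbf Q_i^*\mathbf S_i\mathbf Q_i\|\log^2n\le C\log^2n$. Since $\mathbf Q\mathbf e_l=\mathbf Q_i(\mathbf e_l-W_{il}\mathbf X_i/n)$,

$$F-F_i=\frac{\bar\Xi_i|W_{il}|^2-2\operatorname{Re}(W_{il}\mathbf e_l^{\mathsf T}\mathbf R_i\mathbf X_i)}n+\frac{|W_{il}|^2\mathbf X_i^{\mathsf T}\mathbf R_i\mathbf X_i}{n^2}.$$

Its $L^q$ norm is at most $C_qn^{-1}\log^2n$. By (9), $\|F-\mathsf EF\|_q\le C_qn^{-1/2}\log^2n$ for every $q$. Hence $F\le\mathsf EF+1$ w.o.p. □

For $0<\lambda\le1$, write

$$\theta_\gamma(\lambda)=\frac{1-\lambda}{\lambda(\gamma-1+\lambda)}.$$

**Lemma 3** *Let $\gamma>1$ and $\omega<a<1$. There are $\kappa'\in(1,\kappa)$, constants $c,C>0$ and a real neighbourhood $\mathcal E$ of $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$ with the following property. For every $\epsilon\in(0,1]$, there are $R\le C\{1+\log(1/\epsilon)\}$ points $\theta_k\in[0,\theta_\gamma(1/\kappa')]$ and real numbers $\mu_k$ such that*

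$$\sum_{k=1}^R|\mu_k|\le1,\qquad \sum_{k=1}^R\mu_k=c\epsilon^a,\qquad \sup_{y\in\mathcal E}\Big|\sum_{k=1}^R\frac{\mu_k}{1+\theta_ky}\Big|\le\epsilon.$$

*Proof* Choose $\kappa'\in(1,\kappa)$ with $\omega'=\omega(\gamma,\kappa')<a$. Let $\rho'$ and $u'$ be the corresponding slit endpoint and harmonic function. The slit disc is conformally equivalent to an annulus. It therefore carries a holomorphic function $\Psi$ with $|\Psi|=e^{-\ell u'}$ for some $\ell>0$.

Choose $v\in(\omega'/a,1)$ and $\zeta_0<r_1<r_2<1$ such that $u'\ge v$ for $r_1\le|\zeta|\le1$. For an integer $q$, put $\epsilon_q=e^{-q\ell v}$.

Apply Cauchy's formula to $\Psi^q$ between the circle $|\zeta|=r_2$ and curves shrinking to the slit. Since $|\Psi^q|\le1$, a weak-* limit gives a complex measure $\mu$ on $[0,\rho']$, with $\|\mu\|_{\rm TV}\le1$, such that

$$\Psi^q(\zeta)=\int\frac{d\mu(x)}{\zeta-x}+O(\epsilon_q),\qquad |\zeta|\le r_1,\quad \zeta\notin[0,\rho'].$$

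The function $F(\zeta)=\int(1-x/\zeta)^{-1}d\mu(x)$ is holomorphic off the slit, including at infinity. It is $O(\epsilon_q)$ on $|\zeta|=r_1$, and hence on $|\zeta|\ge r_1$. Also $|\Psi^q(\zeta_0)|\ge\epsilon_q^a$, so $|F(\zeta_0)|\ge c\epsilon_q^a$ for large $q$.

For $\zeta_0\le|\zeta|\le1$, let

$$P(\zeta,x)=\sum_{i\in\mathbb Z}x^{|i|}\zeta^i=\frac{1-x^2}{1+x^2-x(\zeta+1/\zeta)}.$$

Then $\int P(\zeta,x)\,d\mu(x)=F(\zeta)+F(1/\zeta)-F(\infty)$. This is $O(\epsilon_q)$ on

$$\mathcal Z=\{|\zeta|=1\}\cup[-1,-r_1]\cup[r_1,1],$$

and has modulus at least $c\epsilon_q^a$ at $\zeta_0$ for large $q$. The kernel $P$ is real at all these points. Multiplying $\mu$ by a constant of modulus one and taking its real part, we may assume that $\mu$ is real and that the value at $\zeta_0$ is positive.

Apply Carathéodory's theorem to the compact set $\{\pm(1,x,\dots,x^{R-2}):0\le x\le\rho'\}$. It gives a signed measure with at most $R$ atoms, total variation at most one, and the same moments as $\mu$ up to order $R-2$. The integrals of $P$ change by $O\{(\rho'/\zeta_0)^R\}$, which is at most $\epsilon_q$ for some $R\le Cq$. We may thus assume that $\mu$ is supported on points $x_1,\dots,x_R$.

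Put $y=1+\gamma-\sqrt\gamma(\zeta+1/\zeta)$. This maps $\zeta_0$ to $0$, and maps $\mathcal Z$ onto a neighbourhood $\mathcal E$ of the stated interval. With $\lambda=1-\sqrt\gamma\,x\in[1/\kappa',1]$, the denominator of $P$ equals

$$\gamma^{-1}\lambda(\gamma-1+\lambda)\{1+\theta_\gamma(\lambda)y\}.$$

Hence $P(\zeta,x)=P(\zeta_0,x)/\{1+\theta_\gamma(\lambda)y\}$, and $P(\zeta_0,x)$ is bounded.

Set $\mu_k=\mu(\{x_k\})P(\zeta_0,x_k)$ and $\theta_k=\theta_\gamma(1-\sqrt\gamma\,x_k)$. Take the smallest sufficiently large $q$ with $\epsilon_q\le\epsilon$, so that $\epsilon_q\ge c\epsilon$. Scaling the $\mu_k$ down gives all three assertions. □

### A.3 Proofs of Propositions 1–4

*Proof of Proposition 1* Fix $k,l,z$, an interval $\chi$ at level $k$, and an entry $B$ of $\mathbf B_\chi$. Let $U_i$ be the corresponding entry of $\mathbf U_{i\chi}$. By (A2),

$$\mathsf E(U_i\mid\mathbf X_i)=\mathbf v^{\mathsf T}\mathbf X_i,\qquad \mathbf v=h^{-1}\int B\,\mathbf m f,\qquad \|\mathbf v\|\le C.$$

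Thus

$$\frac1n\sum_iW_{il}U_i=\mathbf v^{\mathsf T}\mathbf S\mathbf Q\mathbf e_l+\frac1n\sum_iW_{il}\{U_i-\mathsf E(U_i\mid\mathbf X_i)\}. \tag{14}$$

Lemma 1 handles the first term.

For the second term, put $v_k=1+(Nh)^{-1}$. Since $\varphi(a)/s\le1/(2s+1)$, we have $v_k\le n^{1-c}$ for all $k\le J$ and large $n$. Define $\Xi_i$ as in Lemma 2, with

$$\boldsymbol\Sigma=h^{-1}\int_\chi\mathsf E\,\boldsymbol\eta_1(t)\boldsymbol\eta_1(t)^{\mathsf T}dt.$$

Expand $U_i^2$ and condition on $\mathbf X_i$ and $N_i$. The terms with equal visit indices contribute at most $C\Xi_i/(N_ih)$. For distinct indices, use $2|Y_{ij}Y_{ij'}|\le Y_{ij}^2+Y_{ij'}^2$ and $P(T_{ij}\in\chi)\le Mh$; these terms contribute at most $C\Xi_i$. Hence

$$\mathsf E(U_i^2\mid\mathbf X_i)\le Cv_k\Xi_i.$$

Given the visit times and their number, $\|Y_{ij}\|_q\le Cq$. As $\mathsf EN_i$ is polynomial in $n$, all $|Y_{ij}|$ are at most $\log^2n$ w.o.p. A binomial tail bound shows that subject $i$ has at most $2MN_ih+\log^2n$ visits in $\chi$ w.o.p. Thus $|U_i|\le v_k\log^5n$ w.o.p.

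Let $U_i'=U_iI\{|U_i|\le v_k\log^5n\}$. By Cauchy–Schwarz, $\mathsf E|U_i-U_i'|$ is smaller than every power of $1/n$. Since always $|W_{il}|\le C\sqrt n$, replacing $U_i$ by $U_i'$ changes the last term in (14) by at most $1/n$ w.o.p.

Condition on $\mathbb X$ in the event of Lemma 2. The truncated summands are independent and centred. Their total variance is at most $Cv_k/n$, and each is bounded by $2v_kn^{-1}\log^6n$. For any $K$, Bernstein's inequality bounds their sum by

$$C_K(v_k\log n/n)^{1/2}\le C_K\tau_k,$$

outside an event of probability $O(n^{-K})$.

The last term in (14) has Lipschitz constant at most $n^2$ in $z$, w.o.p. Take a grid of mesh $n^{-3}$ and a union bound over the grid and over $l,k,\chi,B$. With probability tending to one,

$$\Big|n^{-1}\sum_iW_{il}U_i-\mathbf v^{\mathsf T}\boldsymbol\Phi\,\mathbf e_l\Big|\le C\tau_k$$

for all indices and all $z\in\Lambda$.

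The same truncation and Bernstein argument, with unit weights and responses, gives $\|\hat{\mathbf V}_\chi-\mathbf V_\chi\|\le C\tau_k$ simultaneously. Finally, $\tau_J\to0$ and

$$\Pi_k\mathbf m(t)^{\mathsf T}=\mathbf B_\chi(t)^{\mathsf T}\mathbf V_\chi^{-1}h^{-1}\int\mathbf B_\chi\mathbf m^{\mathsf T}f,\qquad t\in\chi.$$

Substitution in (4) completes the proof. □

*Proof of Proposition 2* For $\operatorname{Im}y<0$, define

$$Z(y)=-y+\frac1n\sum_{q=1}^d\frac{\lambda_qy}{\lambda_q+y},\qquad G(y)=\frac1n\sum_{q=1}^d\frac{\lambda_q^2}{|\lambda_q+y|^2}.$$

Direct calculation gives

$$\operatorname{Im}Z(y)=|\operatorname{Im}y|\{1-G(y)\}, \tag{15}$$

$$Z(y')-Z(y)=(y-y')\Big\{1-\frac1n\sum_q\frac{\lambda_q^2}{(\lambda_q+y)(\lambda_q+y')}\Big\}. \tag{16}$$

Let $\zeta$ lie within distance $\delta/2$ of $\Gamma_\delta$, and put $y=\sqrt\gamma\,\zeta-1$. Since $|1+y|\ge1$,

$$|\lambda_q+y|\ge|1+y|-(1-\lambda_q)\ge\lambda_q|1+y|.$$

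For large $n$, it follows that $G(y)\le d/(n\gamma|\zeta|^2)\le1-\delta/4$ and $|Z(y)|\le9\gamma$. By (15), $z=Z(y)$ belongs to $\Lambda$.

Apply Lemma 1 to all diagonal entries and use (11). With probability tending to one, uniformly on $\Lambda$,

$$1+zg-\frac1n\sum_q\frac{\lambda_qg}{1+\lambda_qg}=o(1).$$

By (12), this forces $|g|\ge c$. Divide by $g$ and put $y'=1/g(z)$, which has negative imaginary part. We obtain $Z(y')=Z(y)+o(1)$.

In particular $\operatorname{Im}Z(y')>0$, so $G(y')<1$ by (15). By Cauchy–Schwarz, the last factor in (16) has modulus at least $1-(1-\delta/4)^{1/2}$. Thus $y'-y=o(1)$ uniformly.

The holomorphic map $\zeta\mapsto\hat\zeta\{Z(\sqrt\gamma\,\zeta-1)\}$ is therefore uniformly within $o(1)$ of the identity on every disc of radius $\delta/2$ centred on $\Gamma_\delta$. By Rouché's theorem, its image contains each centre. □

*Proof of Proposition 3* For small $\delta$, the domain

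$$\mathcal D_\delta=\{\zeta:|\zeta|<1+\delta,\ \operatorname{dist}(\zeta,[0,\rho])>\delta\}$$

contains $\zeta_0$. On its closure, $F_\mu$ is holomorphic and bounded by $E/\delta$. Because $\mu$ is real, $|F_\mu|\le\tau$ also on the complex conjugate of $\Gamma_\delta$. Let $\omega_\delta$ be the harmonic measure of these two arcs in $\mathcal D_\delta$, seen from $\zeta_0$.

The function $u(\zeta/(1+\delta))$ is harmonic in $\mathcal D_\delta$. It equals one on the outer circle, and tends uniformly to zero on the inner boundary as $\delta\to0$. Hence the outer circle has harmonic measure at least $\omega-o(1)$. Its omitted arcs have harmonic measure $O(\delta)$, by comparison with the full disc. We can thus fix $\delta$ with $\omega_\delta\ge a$.

If $\tau\le E$, subharmonicity of $\log|F_\mu|$ gives the two-constants inequality (Ransford 1995)

$$|F_\mu(\zeta_0)|\le\tau^{\omega_\delta}(E/\delta)^{1-\omega_\delta}\le\delta^{-1}E^{1-a}\tau^a.$$

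If $\tau>E$, use $|F_\mu(\zeta_0)|\le E$. □

*Proof of Proposition 4* We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $D'\times n'$ matrix with $D'\ge n'$, all singular values lie within $\sqrt{n'}+x$ of $\sqrt{D'}$, with probability at least $1-2e^{-x^2/2}$.

*Step 1: the prior.* Take $R=O(\log n)$, $\theta_k$ and $\mu_k$ from Lemma 3. Put $D=d-1$ and $c_n=1/\log n$. Define $\lambda_k\in(0,1]$ by $\theta_{D/n}(\lambda_k)=\theta_k$. By monotonicity and continuity, $\lambda_k\ge1/\kappa''$ for a fixed $\kappa''\in(\kappa',\kappa)$ and large $n$. Set

$$A_k=\lambda_k^{-1}-1,\qquad B_k=D-n+n\lambda_k,\qquad \mathbf A=\operatorname{diag}(A_k).$$

Then $nA_k/B_k=\theta_k$.

Let $\mathbf U$ have columns $\mathbf u_k=(c_n,\tilde{\mathbf u}_k^{\mathsf T})^{\mathsf T}$, where $\tilde{\mathbf u}_k\in\mathbb R^D$. Define

$$\mathbf H^{-1}=\mathbf I+\mathbf U\mathbf A\mathbf U^{\mathsf T},\qquad \boldsymbol\beta=\sum_k\mu_k\mathbf u_k.$$

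Give $\tilde{\mathbf U}=(\tilde{\mathbf u}_k)_{k\le R}$ the density proportional to

$$(\det\mathbf H)^{n/2}\exp\Big(-\frac12\sum_kB_k\|\tilde{\mathbf u}_k\|^2\Big). \tag{17}$$

This is integrable because $\mathbf H\le\mathbf I$. Clearly $\beta_1=c\epsilon^a/\log n$.

*Step 2: the posterior.* Write $\mathbb X=(\mathbf x,\mathbf Z)$, where $\mathbf x$ is the first column. The determinant in (17) cancels the one in the likelihood of $\mathbb X$. The posterior density is therefore proportional to

$$\prod_k\exp\Big(-\frac12B_k\|\tilde{\mathbf u}_k\|^2-\frac12A_k\|c_n\mathbf x+\mathbf Z\tilde{\mathbf u}_k\|^2\Big).$$

This proves (i). Completing the squares gives

$$\mathbb X\,\mathsf E(\boldsymbol\beta\mid\mathbb X)=c_n\sum_k\mu_k(\mathbf I+\theta_k\mathbf Z\mathbf Z^{\mathsf T}/n)^{-1}\mathbf x. \tag{18}$$

Given $\mathbf H$, the rows of $\mathbf Z$ have covariance at most $\mathbf I$, with at least $D-R$ eigenvalues equal to one. Thus $\mathbf Z\mathbf Z^{\mathsf T}$ lies between two standard Wishart matrices with $D-R$ and $D$ degrees of freedom. With probability tending to one, the spectrum of $\mathbf Z\mathbf Z^{\mathsf T}/n$ lies in $\mathcal E$ and is bounded away from zero, and $\|\mathbf x\|\le2\sqrt n$. Lemma 3, (18) and $\|\mathbf X_i\|^2\ge(\mathbf Z\mathbf Z^{\mathsf T})_{ii}$ now prove (iii).

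*Step 3: concentration of the prior.* The density (17) depends only on $\mathbf G=\tilde{\mathbf U}^{\mathsf T}\tilde{\mathbf U}$. Passing to $\mathbf G$ multiplies it by a constant times $(\det\mathbf G)^{(D-R-1)/2}$ (Muirhead 1982, Theorem 2.1.14).

Let $P_0$ be the Wishart law with $D-n$ degrees of freedom and mean $\mathbf I_R$. Relative to $P_0$, the density of $\mathbf G$ is proportional to

$$\exp\Big[\frac n2\big\{\Upsilon(\mathbf G)-\log(1+c_n^2\mathbf 1^{\mathsf T}\mathbf P\mathbf 1)\big\}\Big], \tag{19}$$

where

$$\Upsilon(\mathbf G)=\log\det\mathbf G-\log\det(\mathbf I+\mathbf A\mathbf G)-\operatorname{tr}\{(\mathbf I+\mathbf A)^{-1}\mathbf G\},$$

$$\mathbf P=\mathbf A^{1/2}(\mathbf I+\mathbf A^{1/2}\mathbf G\mathbf A^{1/2})^{-1}\mathbf A^{1/2}.$$

We have $0\le\mathbf P\le\mathbf G^{-1}$ and $\mathbf P\le\mathbf A$. The subtracted logarithm in (19) thus lies in $[0,\kappa Rc_n^2]$, and $Rc_n^2\to0$.

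The gradient of $\Upsilon$ is $\mathbf G^{-1}-\mathbf P-(\mathbf I+\mathbf A)^{-1}$, which vanishes at $\mathbf I$. Its second derivative in a symmetric direction $\mathbf E$ is

$$\operatorname{tr}\{(\mathbf P\mathbf E)^2\}-\operatorname{tr}\{(\mathbf G^{-1}\mathbf E)^2\}\le0.$$

Therefore $\Upsilon\le\Upsilon(\mathbf I)$ everywhere. The same formula gives $\Upsilon(\mathbf G)\ge\Upsilon(\mathbf I)-2\|\mathbf G-\mathbf I\|_{\rm F}^2$ when $\|\mathbf G-\mathbf I\|\le1/2$.

Under $P_0$, the mean of $\|\mathbf G-\mathbf I\|_{\rm F}^2$ is $R(R+1)/(D-n)\to0$. Consequently the normalized density (19) is at most $e^{o(n)}$. For fixed $x>0$, the singular value bound gives $P_0(\|\mathbf G\|>1+x)\le e^{-c_xn}$ for large $n$. Under the prior, therefore,

$$\|\mathbf U\|^2\le\|\mathbf G\|+Rc_n^2\le1+o_p(1).$$

With probability tending to one, this implies

$$\|\mathbf H^{-1}\|\le1+(\kappa''-1)\|\mathbf U\|^2\le\kappa,\qquad \|\boldsymbol\beta\|\le2.$$

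Finally, $(\beta_2,\dots,\beta_d)$ is spherically symmetric. The largest absolute coordinate of a uniform unit vector in $\mathbb R^D$ is $O_p\{(\log n/n)^{1/2}\}$. This proves (ii). □

### A.4 Proof of Theorem 1

Choose $\delta$ by Proposition 3, and work on the events of Propositions 1 and 2. For large $A$, (7) and (8) show that $\mu_{k,l,t}$ satisfies (5). Hence $\Delta_{k,l}(t)\in I_{k,l}(t)$ for all indices. Together with (7), this gives $|\hat m_l(t)-m_l(t)|\le\hat w_l(t)$.

Let $\mu$ be the difference of two measures satisfying (5). Then $\|\mu\|_{\rm TV}\le2A2^{-kr}$, and Proposition 2 gives $|F_\mu|\le2A\tau_k$ on $\Gamma_\delta$. By Proposition 3,

$$|I_{k,l}(t)|\le C2^{-kr(1-a)}\tau_k^a.$$

Since $J=O(\log n)$,

$$\hat w_l(t)\le Cn^{-a/2}\log^4n+C\nu_n^{a/2}\sum_{k=0}^J2^{k\{a/2-r(1-a)\}}+A2^{-Js}.$$

If $a/2\le r(1-a)$, the first term absorbs the second. Otherwise the sum is of the order of its last term, and the choice of $J$ gives

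$$\nu_n^{a/2}2^{J\{a/2-r(1-a)\}}\asymp2^{-Js}\asymp\nu_n^{\varphi(a)}.$$

In both cases $\hat w_l(t)\le Cw_n(a)$. □

### A.5 Proof of Theorem 2

We use the submodel with $N_i=N$, $f=\sigma=1$, standard normal errors, and

$$\mathbf X_i\sim N(\mathbf 0,\mathbf H),\qquad \boldsymbol\eta_i(t)=\mathbf m(t)+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim N(\mathbf 0,\mathbf I/d).$$

It satisfies (A2)–(A4) when $\|\mathbf m\|_{C^0}\le1$ and $\kappa^{-1}\mathbf I\le\mathbf H\le\mathbf I$. Given the parameters, covariates and times, the responses of subject $i$ are Gaussian with covariance

$$\mathbf C_i=\mathbf I_N+d^{-1}\|\mathbf X_i\|^2\mathbf 1\mathbf 1^{\mathsf T}.$$

We have

$$\mathbf C_i^{-1}\le\mathbf I_N,\qquad \mathbf 1^{\mathsf T}\mathbf C_i^{-1}\mathbf 1\le d/\|\mathbf X_i\|^2. \tag{20}$$

Below, $c_0>0$ is a sufficiently small constant.

*Part (i).* Take $\mathbf H=\mathbf I$ and $m_2=\dots=m_d=0$. By (20) and $\mathsf E(dX_{i1}^2/\|\mathbf X_i\|^2)=1$, the Kullback–Leibler divergence between $m_1\equiv\pm c_0n^{-1/2}$ is at most $2c_0^2$. Pinsker's inequality gives the first term.

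For the second term, put $h=\nu_n^{1/(2s+1)}$. Use $\lfloor1/h\rfloor$ alternatives, each a smooth bump of width $h$ and height $c_0h^s$, with disjoint supports. They satisfy (A1). Each has divergence at most $Cc_0^2nNh^{2s+1}=Cc_0^2\log n$ from $m_1=0$. Since $\log(1/h)\ge c\log n$, Fano's inequality (Tsybakov 2009, Chapter 2) gives $\mathcal W_{n,1}\ge ch^s$.

*Part (ii).* Draw $(\mathbf H,\boldsymbol\beta)$ from Proposition 4, and consider the two mixtures given by

$$\mathbf m^\pm(t)=\pm c_0\psi(t)\boldsymbol\beta.$$

The covariates and times have the same law under both mixtures. Put $\bar{\mathbf y}=\mathbb X\,\mathsf E(\boldsymbol\beta\mid\mathbb X)$ and $\boldsymbol\psi_i=(\psi(T_{ij}))_{j\le N}$.

By Proposition 4(i), the responses are jointly Gaussian given the covariates and times. Their means are $\pm c_0\bar y_i\boldsymbol\psi_i$. Their covariance is the same for both signs and dominates $\operatorname{diag}(\mathbf C_1,\dots,\mathbf C_n)$. The conditional divergence is thus at most

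$$2c_0^2\sum_i\bar y_i^2\,\boldsymbol\psi_i^{\mathsf T}\mathbf C_i^{-1}\boldsymbol\psi_i. \tag{21}$$

Suppose that (21) tends to zero in probability, and that the parameters lie in the model with probability tending to one. By Pinsker's inequality, the total variation distance between the mixtures tends to zero. If an estimator achieved a half-width below $c_0\psi(0)\beta_1$, its sign at $t=0$ would distinguish the mixtures with total error at most $2\alpha+o(1)<1$. This is impossible, so

$$\mathcal W_{n,1}\ge c_0\psi(0)\beta_1. \tag{22}$$

First take $\psi\equiv1$ and $\epsilon=n^{-1/2}$. Proposition 4(ii) verifies the model constraints. By (20) and Proposition 4(iii), (21) is $O_p(\log^{-2}n)$. Thus (22) gives $\mathcal W_{n,1}\ge cn^{-a/2}/\log n$.

Next put $h=(nN)^{-\varphi(a)/s}$. If $h^s<n^{-a/2}$, nothing remains to be proved. Otherwise choose a smooth $\psi_0$ with $\psi_0(0)=1$, $|\psi_0|\le1$ and $\psi_0=0$ on $[1,\infty)$. Take

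$$\psi(t)=h^r\psi_0(t/h),\qquad \epsilon=h^{(s-r)/a}.$$

Then $\beta_1=ch^{s-r}/\log n$. On the event of Proposition 4(ii), for large $n$,

$$\max_{l\ge2}|\beta_l|\le n^{-1/2}\log n\le h^{s-r}.$$

Since $\|\psi\|_{C^r}\le C$ and $\|\psi\|_{C^s}\le Ch^{r-s}$, Assumption (A1) holds.

On the event of Proposition 4(iii), the expectation of (21) over the times is at most

$$CnNh^{2r+1}\epsilon^2/\log^2n=C/\log^2n.$$

Now (22) gives $\mathcal W_{n,1}\ge ch^s/\log n=c(nN)^{-\varphi(a)}/\log n$. □

### A.6 Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws in the model. The function

$$\phi(t)=\mathbf e_l^{\mathsf T}\mathbf H\mathbf m(t)=\mathsf E(X_{il}Y_{ij}\mid T_{ij}=t)$$

is bounded and Lipschitz. For an interval $\chi$ of length $h$ at level $k\in\{J,J'\}$, let $\phi_\chi$ be the value of $\Pi_k\phi$ on $\chi$. Put

$$\xi_{i\chi}=\frac1{N_ih}\sum_jI_\chi(T_{ij})(X_{il}Y_{ij}-\phi_\chi),\qquad \pi_{i\chi}=\frac1{N_ih}\sum_jI_\chi(T_{ij}).$$

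Then $\mathsf E\xi_{i\chi}=0$, and on $\chi$,

$$\hat G_{k,l}-\phi_\chi=\hat V_\chi^{-1}n^{-1}\sum_i\xi_{i\chi}.$$

By Jensen's inequality, each of $\xi_{i\chi}$, $\pi_{i\chi}$, $h\xi_{i\chi}^2$ and $h\pi_{i\chi}^2$ has $q$th absolute moment at most $C_qh^{1-q}$. Rosenthal's inequality and a union bound show that their sample means differ from their expectations by

$$O_p\{n^x(nh)^{-1/2}\} \tag{23}$$

uniformly in $\chi$, for every $x>0$. In particular, $\sup_t|\hat G_{J,l}(t)-\phi(t)|=O_p(n^{-1/3+x})$.

From now on let $h=2^{-J'}$. The measurement errors alone give

$$\mathsf E\xi_{i\chi}^2\ge ch^{-1}H_{ll}\,\mathsf E(1/N_i)\ge ch^{-1},$$

so $\mathsf E\xi_{i\chi}^2\asymp h^{-1}$. The bracket in the definition of $\check\sigma_l^2$ equals $\xi_{i\chi}+(\phi_\chi-\hat G_{J',l})\pi_{i\chi}$. By (23), uniformly in $t$,

$$\check\sigma_l(t)=(S_{ll}\hat V_\chi)^{-1}(\mathsf E\xi_{1\chi}^2/n)^{1/2}\{1+O_p(n^{-c})\}.$$

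By Theorem 1, also uniformly in $t$,

$$\check m_l(t)-m_l(t)=(S_{ll}\hat V_\chi)^{-1}n^{-1}\sum_i\xi_{i\chi}+O_p\{w_n(a)+n^{-1/3+x}\}.$$

Since $\vartheta>\max(1/3,1-a)$, taking $x$ small gives

$$\sup_t\frac{|\check m_l(t)-m_l(t)|}{\check\sigma_l(t)}=\{1+O_p(n^{-c})\}\max_\chi\frac{|\sum_i\xi_{i\chi}|}{(n\mathsf E\xi_{1\chi}^2)^{1/2}}+O_p(n^{-c}). \tag{24}$$

We apply Proposition 2.1 of Chernozhukov et al. (2017) in the following form. Consider independent copies of a centred vector $(x_\chi)$ of dimension at most $n$, with unit variances. Suppose that $\mathsf E|x_\chi|^{2+j}\le B^j$ for $j=1,2$, and that $\mathsf E\max_\chi|x_\chi|^q\le2B^q$. Then rectangle probabilities for the normalized sum differ from those of the Gaussian vector with the same covariance by at most

$$C_q\{(B^2n^{-1}\log^7n)^{1/6}+(B^2n^{-1+2/q}\log^3n)^{1/3}\}.$$

For the standardized $\xi_{i\chi}$, the conditions hold with $B=C_qh^{-1/2}$, by the moment bounds above and

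$$h\max_\chi|\xi_{i\chi}|\le N_i^{-1}\sum_j(|X_{il}Y_{ij}|+C).$$

The error tends to zero for large $q$, because $\vartheta<1$.

For $\chi\ne\chi'$, only distinct visits contribute to $\mathsf E\xi_{i\chi}\xi_{i\chi'}$, which is therefore $O(1)$. The correlations are thus $O(h)$. Their total contribution to the normal comparison bound at level $Q_n(\alpha)$ is

$$O\big[h^{-1}\exp\{-Q_n^2(\alpha)/(1+Ch)\}\big]=o(1).$$

As in Proposition 4 of Gu et al. (2014), the Gaussian maximum has the same Gumbel limit as that of $N_{\rm s}+1$ independent absolute standard normal variables (Leadbetter et al. 1983, Theorem 1.5.3 and Lemma 11.1.2). Its probability of being at most $Q_n(\alpha)$ tends to $1-\alpha$. The remainders in (24) are $o_p(1/a_n)$, which completes the proof. □

## References

Burkholder DL (1973) Distribution function inequalities for martingales. Ann Probab 1:19–42

Cai L, Hu Q (2024) From sparse to dense functional data: phase transitions from a simultaneous inference perspective. arXiv:2401.17646

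Cai TT, Yuan M (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann Stat 39:2330–2355

Chen X, Liu L, Mukherjee R (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103

Chernozhukov V, Chetverikov D, Kato K (2017) Central limit theorems and bootstrap in high dimensions. Ann Probab 45:2309–2352

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the geometry of Banach spaces, vol 1. North-Holland, Amsterdam, pp 317–366

Gu L, Wang L, Härdle WK, Yang L (2014) A simultaneous confidence corridor for varying coefficient regression with sparse functional data. TEST 23:806–843

Hoover DR, Rice JA, Wu CO, Yang LP (1998) Nonparametric smoothing estimates of time-varying coefficient models with longitudinal data. Biometrika 85:809–822

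Klopp O, Pensky M (2015) Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. Ann Stat 43:1273–1299

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626

Law M, Ritov Y (2021) High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426

Leadbetter MR, Lindgren G, Rootzén H (1983) Extremes and related properties of random sequences and processes. Springer, New York

Lu J (2026) Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875

Ma S, Yang L, Carroll RJ (2012) A simultaneous confidence band for sparse longitudinal regression. Stat Sin 22:95–122

Muirhead RJ (1982) Aspects of multivariate statistical theory. Wiley, New York

Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge

Silverstein JW, Bai ZD (1995) On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J Multivar Anal 54:175–192

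Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Verzelen N, Gassiat E (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24:3683–3710
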